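# Invariance principles and Bahadur–Kiefer representations of the maximal depth estimators for regression and multivariate location

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai and He (1999) described the limiting distribution of the maximal depth regression estimator through a Gaussian max–min problem. We extend this description to the whole sequence of estimators, in every fixed dimension $p\ge2$. The observations are i.i.d., the conditional median is linear, and the conditional error distribution has a nondegenerate derivative at its median. The design has finite second moments and a bounded directional density that satisfies positivity and continuity conditions along hyperplanes. We first prove a functional limit theorem. Under Hölder-type conditions and a slightly higher moment, we obtain an almost sure representation with remainder $O(n^{-3/4}(\log n)^K)$ and a strong invariance principle. The remainder, multiplied by $n^{3/4}$, converges to a mixture of nonsingular normal laws, so the exponent is exact. All results but the last are also proved for Tukey's deepest point of a halfspace symmetric distribution, under parallel conditions.

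*Key words and phrases.* Bahadur representation, invariance principle, regression depth, strong uniqueness, Tukey median.

## 1. Introduction

Depth provides a median in problems where the data have no natural order. The leading examples are the halfspace depth of Tukey (1975) and the regression depth of Rousseeuw and Hubert (1999). In both cases the deepest fit solves a max–min problem, and there is no estimating equation to linearize. This paper develops for these estimators the counterparts of the theorems of Bahadur (1966) and Kiefer (1967) on the sample median.

We begin with the definitions. Let $y_i=w_i^\top\beta^*+e_i$, where $w_i^\top=(1,x_i^\top)$, $x_i\in\mathbb R^{p-1}$ and $p\ge2$. Let $S$ be the unit sphere in $\mathbb R^p$, and write $\|\cdot\|$ for the supremum norm on $S$. With

$$Z_n(\beta,\gamma)=\frac1n\sum_{i=1}^n\operatorname{sgn}(y_i-w_i^\top\beta)\operatorname{sgn}(w_i^\top\gamma),\qquad\gamma\in S,\tag{1.1}$$

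the regression depth of $\beta$ is $\frac n2(1-\|Z_n(\beta,\cdot)\|)$. The halfspace depth of $\beta$ with respect to points $X_i\in\mathbb R^p$ has the same form, with

$$Z_n(\beta,\gamma)=\frac1n\sum_{i=1}^n\operatorname{sgn}\{\gamma^\top(X_i-\beta)\}.\tag{1.2}$$

Let $\mathcal B_n$ be the set of $\beta$ whose depth is within a fixed constant of the maximum. Throughout, $\hat\beta_n$ is any measurable selection from the convex hull of $\mathcal B_n$. This covers averages of deepest fits and, for data in general position, the usual conventions about ties.

He and Portnoy (1998) and Nolan (1999) found the limiting distributions for $p=2$. The main result of Bai and He (1999), their Theorem 3.1, states for general $p$ that $\sqrt n(\hat\beta_n-\beta^*)$ converges in law to $T(W)$. Here $W$ is a Gaussian process on $S$ and $T$ is the solution map of a max–min problem. Massé (2002) and Zuo (2020) treated the location and regression problems under other conditions. Closest to our method, Minsker and Shen (2024) used a Gaussian coupling to study normal samples. They showed that the set of Tukey medians has diameter $o_p(n^{-1/2})$, and $O_p(n^{-3/4}\log^{3/2}n)$ in the plane.

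These results concern one sample size at a time. To follow the whole sequence $\hat\beta_n$, one has to apply $T$ along a function-valued Brownian motion $W_t$. Almost sure uniqueness of the solution for each $t$ is then not enough, since there could be exceptional times. We show that there are none, and we bound the probability of coming close to one.

Section 2 states this stability theorem and the design conditions. In Section 3, with $Z_n=Z_n(\beta^*,\cdot)$, we prove under conditions (C1)–(C4) given there that

$$n^{-1/2}\lfloor nt\rfloor(\hat\beta_{\lfloor nt\rfloor}-\beta^*)\Rightarrow T(W_t),\qquad \hat\beta_n-\beta^*=T(Z_n)+O\big(n^{-3/4}(\log n)^K\big)\ \text{ a.s.}$$

We also find the limiting distribution of the remainder. The first statement at $t=1$ is the conclusion of Bai and He. To our knowledge the functional, almost sure and second-order statements are new for every $p\ge2$. Section 4 treats the deepest point, and the remaining proofs are in the Appendix.

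We write $c,C$ for positive constants that may depend on the model and change from line to line. Outer probability is understood where needed.

## 2. Stability of the max–min problem

Let $w$ be a random vector whose direction $w/|w|$ has a density $g$ with respect to surface measure $\sigma$ on $S$. Put $\phi_\gamma(w)=\operatorname{sgn}(w^\top\gamma)$ and

$$d(\gamma,\xi)=P\{\phi_\gamma(w)\ne\phi_\xi(w)\},\qquad\pi(\gamma)=\min\{P(w^\top\gamma>0),P(w^\top\gamma<0)\}.$$

We assume that either the first coordinate of $w$ is $1$, as in regression, or $\pi\equiv1/2$, as in the location problem.

Let $U_\rho=\{\gamma:\pi(\gamma)\ge\rho\}$ for $0<\rho\le1/2$, and let $E_\gamma=\{\theta\in S:\theta^\top\gamma=0\}$. Integrals over $E_\gamma$ use its surface measure, which is counting measure if $p=2$. Define

$$m(\rho)=\inf_{\gamma\in U_\rho}\int_{E_\gamma}g,\qquad\omega(\rho,R)=\sup_{\gamma\in U_\rho}\sup_O\int_{E_\gamma}|g\circ O-g|,$$

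where $O$ ranges over the rotations with $|O-I|\le R$ in operator norm. The design conditions are as follows.

**(G)** The density $g$ is bounded. For each $\rho$, $m(\rho)>0$ and $\omega(\rho,R)\to0$ as $R\to0$.

**(G+)** In addition, $m(\rho)\ge c\rho^A$ and $\omega(\rho,R)\le C\rho^{-A}R^a$ for some $a,A>0$.

**Remark 2.1.** Both conditions hold if $g$ is positive and Hölder continuous on $S$. In regression, $g(w/|w|)$ is $|w|^p$ times the density of $x$, and (G+) holds for the following designs.

- *Nonsingular normal designs, and $t$ designs with more than two degrees of freedom.* Here $g$ is Lipschitz. For a hyperplane at distance $s$ from the origin, $\pi(\gamma)$ is bounded above and $\int_{E_\gamma}g$ is bounded below by multiples of powers of $e^{-s^2}$, respectively $(1+s)^{-1}$.
- *Uniform designs on convex bodies.* A hyperplane with $\pi(\gamma)\ge\rho$ contains a point of the body at distance at least $c\rho$ from the boundary. Hence $m(\rho)\ge c\rho^{p-2}$. Dilating the body about that point shows that the part of the hyperplane within $CR$ of the boundary has measure at most $CR/\rho$. Hence $\omega(\rho,R)\le CR/\rho$.

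Let $W_t(\gamma)$, $t\ge0$, be the continuous centered Gaussian process with covariance $\min(t,s)E\phi_\gamma(w)\phi_\xi(w)$, and put $W=W_1$. Let $\mu:S\to\mathbb R^p$ be an odd function with the following properties, which will be verified in both models.

**(M1)** $\gamma^\top\mu(\gamma)\ge c$ for all $\gamma$.

**(M2)** $|\mu(\gamma)-\mu(\xi)|\le\kappa(d(\gamma,\xi))\,d(\gamma,\xi)^{1/2}$, where $\kappa$ is bounded, nondecreasing and positive on $(0,\infty)$, with $\kappa(0+)=0$.

**(M3)** $\sigma\{\gamma\in U_\rho:|v^\top\mu(\gamma)|\le u\}\le C\sqrt u/m(\rho)^2$ for all $v\in S$, $u>0$ and $\rho$.

We say that **(M+)** holds if also $\kappa(u)\le Cu^a$ for some $a>0$.

For a bounded function $F$ on $S$, let

$$\Phi_F(b)=\sup_{\gamma\in S}\{F(\gamma)-\mu(\gamma)^\top b\}.$$

This function is convex, and $\Phi_F(b)\ge c|b|-\|F\|$ by (M1). Let $T(F)$ be its minimizer of least norm. The map $T$ is positively homogeneous, and $|T(F)|\le C_1\|F\|$ for a constant $C_1$. If $F$ is odd, then $\Phi_F(b)=\|F-\mu^\top b\|$, and $T(F)$ solves $\max_b\min_\gamma\{F(\gamma)-\mu(\gamma)^\top b\}$.

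Call $F$ *$r$-stable* if

$$\Phi_F(b)\ge\Phi_F(T(F))+r|b-T(F)|\quad\text{for all }b.$$

This is strong uniqueness in the sense of Newman and Shapiro (1963). It is unaffected by multiplying $F$ by a positive constant. Suppose that $F$ is $r$-stable, that $\Psi(b)\le\Psi(T(F))+u'$, and that $|\Psi-\Phi_F|\le u$ at both $b$ and $T(F)$. Then

$$|b-T(F)|\le(2u+u')/r.\tag{2.1}$$

In particular, $|T(F_1)-T(F)|\le2\|F_1-F\|/r$ for every bounded $F_1$.

Let $F^*$ be the upper semicontinuous envelope of $F$, and let $A(F)$ be the compact set on which $F^*-\mu^\top T(F)$ attains its maximum. The subdifferential of $\Phi_F$ at $T(F)$ is $-\operatorname{conv}\mu(A(F))$. Thus $\operatorname{conv}\mu(A(F))$ always contains the origin, and $F$ is $r$-stable exactly when it contains the ball of radius $r$ about the origin.

**Theorem 2.1.** *Under* (G) *and* (M1)–(M3),

$$P\{\text{for some }t\in[1,2],\text{ some }F\text{ with }\|F-W_t\|\le r\text{ is not }r\text{-stable}\}\to0$$

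*as $r\to0$. Under* (G+) *and* (M+) *as well, this probability is at most $Cr^c$.*

By Brownian scaling and (2.1), with probability one the max–min problem for $W_t$ has a unique solution for all $t>0$ simultaneously, and $t\mapsto T(W_t)$ is continuous on $[0,\infty)$. At a fixed time we need one more fact.

**Lemma 2.1.** *Under* (G) *and* (M1)–(M3), *almost surely $A(W)$ consists of $p+1$ points $\gamma_0,\dots,\gamma_p$. The vectors $\mu(\gamma_j)$ are the vertices of a simplex with the origin in its interior, and the functions $\phi_{\gamma_j}$ are linearly independent in $L^2(g\,d\sigma)$.*

**Remark 2.2.** We do not use Lemma 3.3 of Bai and He (1999), which argues for uniqueness path by path. Continuity of the path, smoothness of $\mu$ and the absence of antipodal optimal directions do not suffice. Take $p=3$, $\mu(\gamma)=\gamma$ and the odd function $F(\gamma)=(1-|\gamma_3|)\cos3\vartheta$, where $\vartheta$ is longitude. Three points of the equator with sum zero have $F=1$, so $\Phi_F\ge1$. Equality holds at every $b=(0,0,s)$ with $|s|\le1$.

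## 3. Limiting behavior of the maximal depth regression

Let $(x_i,y_i)$ be independent copies of $(x,y)$, and put $w^\top=(1,x^\top)$ and $e=y-w^\top\beta^*$. The error may depend on $x$. We use the following assumptions.

**(C1)** $E|x|^2<\infty$, and $w$ satisfies (G).

**(C2)** $|P(e\le u\mid x)-\frac12|\le C|u|$ for all $u$ and $x$. The function $P(e\le u\mid x)$ has a derivative $f(x)$ at $u=0$, and $f(x)|w|\ge c$.

**(C3)** $|P(e\le u\mid x)-\frac12-f(x)u|\le Cu^2$ for all $u$ and $x$.

**(C4)** $E|x|^{2+a}<\infty$ for some $a>0$, and $w$ satisfies (G+).

**Remark 3.1.** If $e$ is independent of $x$, condition (C2) says only that its distribution function equals $1/2$ at zero and has a positive derivative there. Condition (G) takes the place of the design conditions of Bai and He (1999), including the density assumption in their Lemma A.2. It admits bounded designs, but it is not implied by their conditions. We do not treat nonrandom designs.

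Put

$$\mu(\gamma)=2E\{f(x)\,w\,\phi_\gamma(w)\},$$

which is the negative of the function used by Bai and He. In derivations we take $\beta^*=0$, by equivariance, and write $\bar Z=EZ_n(\cdot,\cdot)$.

**Lemma 3.1.** *Under* (C1) *and* (C2), *conditions* (M1)–(M3) *hold, and*

$$\begin{gathered}\|\bar Z(\beta,\cdot)+\mu^\top\beta\|=o(|\beta|)\ \text{ as }\beta\to0,\qquad\|\bar Z(\beta,\cdot)\|\ge c\min(|\beta|,1),\\ \sup_\gamma E\{Z_1(\beta,\gamma)-Z_1(0,\gamma)\}^2\le C|\beta|.\end{gathered}\tag{3.1}$$

*Under* (C3) *the first bound is $O(|\beta|^2)$, and under* (C4) *condition* (M+) *holds.*

The summands in (1.1) are linear combinations of indicators from a Vapnik–Chervonenkis class. Hence $D_n=\sup_\beta\|Z_n(\beta,\cdot)-\bar Z(\beta,\cdot)\|$ tends to zero almost surely, and $ED_n\le Cn^{-1/2}$. Comparing $\beta\in\mathcal B_n$ with $0$ in (3.1) gives $c\min(|\beta|,1)\le2D_n+C/n$. So once $D_n+1/n$ is below a fixed constant,

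$$\sup_{\beta\in\mathcal B_n}|\beta|+|T(Z_n)|\le C(D_n+1/n).\tag{3.2}$$

Define

$$\Omega_n(\delta)=\sup_{|\beta|\le\delta}\|Z_n(\beta,\cdot)-Z_n+\mu^\top\beta\|.$$

If the left side of (3.2) is at most $\delta$ and $Z_n$ is $r$-stable, then (2.1) yields

$$|\hat\beta_n-T(Z_n)|\le\{2\Omega_n(\delta)+C/n\}/r.\tag{3.3}$$

Theorem 2.1 controls $r$ for all sample sizes at once. This leads to our main results.

**Theorem 3.1.** *Under* (C1) *and* (C2),

$$\Big(n^{-1/2}\lfloor nt\rfloor(\hat\beta_{\lfloor nt\rfloor}-\beta^*)\Big)_{0\le t\le1}\Rightarrow\big(T(W_t)\big)_{0\le t\le1}$$

*in the uniform topology. Moreover,*

$$\sqrt n\,\sup_{k\ge n}|\hat\beta_k-\beta^*|\Rightarrow\sup_{0\le t\le1}|T(W_t)|.\tag{3.4}$$

The left side of (3.4) governs the last time at which the estimation error exceeds a given level. Hjort and Fenstad (1992) studied such limits for asymptotically linear estimators.

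**Theorem 3.2.** *Under* (C1)–(C4), *there is a constant $K$ such that*

$$\hat\beta_n-\beta^*=T(Z_n)+O\big(n^{-3/4}(\log n)^K\big)\quad\text{a.s.}\tag{3.5}$$

*The observations and $(W_t)$ can be defined on one probability space so that, for some $\tau>0$,*

$$n(\hat\beta_n-\beta^*)=T(W_n)+O(n^{1/2-\tau})\quad\text{a.s.}\tag{3.6}$$

We do not determine the best values of $K$ and $\tau$. The next theorem shows that the exponent $3/4$ cannot be increased.

Given $W$, let $\gamma_0,\dots,\gamma_p$ be as in Lemma 2.1. Let $(G_0,\dots,G_p)$ be conditionally centered normal with covariance

$$\Gamma_{jk}=4E_x\{f(x)\,|w^\top T(W)|\,\phi_{\gamma_j}(w)\phi_{\gamma_k}(w)\},$$

where $E_x$ integrates over an independent covariate $x$. Let $(\Delta,\Delta_0)\in\mathbb R^p\times\mathbb R$ be the unique solution of

$$\mu(\gamma_j)^\top\Delta+\Delta_0=G_j,\qquad j=0,\dots,p.\tag{3.7}$$

**Theorem 3.3.** *Under* (C1)–(C3),

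$$\Big(n^{1/2}T(Z_n),\ n^{3/4}\{\hat\beta_n-\beta^*-T(Z_n)\}\Big)\Rightarrow(T(W),\Delta).$$

*Conditionally on $W$, the vector $\Delta$ is centered normal with an almost surely nonsingular covariance matrix.*

For $p=1$, the same formula for $\Delta$ gives Kiefer's (1967) limit for the sample median.

## 4. Asymptotics of the deepest point in $\mathbb R^p$

Let $X_i$ be independent copies of $X$, put $w=X-\beta^*$, and define $Z_n$ by (1.2). We assume the following.

**(N1)** $P(w=0)=0$, $w$ satisfies (G), and $\pi\equiv1/2$.

**(N2)** $P(\gamma^\top w\le u)=\frac12+f_\gamma u+o(u)$ as $u\to0$, uniformly in $\gamma$, where $f_\gamma$ is positive and Lipschitz in $\gamma$.

**(N3)** Condition (G+) holds, and the remainder in (N2) is uniformly $O(u^2)$.

All three hold for a nonsingular elliptical distribution whose one-dimensional marginals have a positive Lipschitz density near the center. No moments are needed.

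**Theorem 4.1.** *Let $\mu(\gamma)=2f_\gamma\gamma$. Under* (N1) *and* (N2), *the conclusions of Theorem 3.1 hold for the deepest point. Under* (N1)–(N3), *so do those of Theorem 3.2.*

**Proof.** The function $\mu$ is odd and satisfies (M1). Since $U_{1/2}=S$, formulas (A.1) and (A.2) below give $d(\gamma,\xi)\ge c|\gamma-\xi|$. Hence (M2) and (M+) hold with $\kappa(u)=C\min(u,1)^{1/2}$. Condition (M3) follows from $\sigma\{\gamma:|v^\top\gamma|\le u\}\le C\min(u,1)$.

Take $\beta^*=0$. The first and third bounds in (3.1) follow from (N2), and (N3) improves the first to $O(|\beta|^2)$. The second holds because $-\bar Z(\beta,\beta/|\beta|)$ is nondecreasing along rays and at least $c|\beta|$ near zero.

The summands in (1.2) are differences of indicators of halfspaces, and $Z_n=n^{-1}\sum_i\phi_\gamma(w_i)$ has mean zero. The proofs of Theorems 3.1 and 3.2 use no other property of the model. $\square$

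We make no claim that Theorem 3.3 extends to the deepest point.

## Appendix

Write $\angle(\gamma,\xi)$ for geodesic distance, $B(\xi,s)$ for closed geodesic balls, and $q=p-1$. Let $\operatorname{Sep}(\gamma,\xi)=\{\theta\in S:\phi_\gamma(\theta)\ne\phi_\xi(\theta)\}$. Consider a unit-speed arc $\gamma(s)$, $0\le s\le L$, contained in a half great circle. Polar coordinates in the plane of the arc give, for Borel $\chi\ge0$,

$$\int_{\operatorname{Sep}(\gamma(0),\gamma(L))}\chi\,d\sigma=\int_0^L\Big(\int_{E_{\gamma(s)}}\chi(\theta)\,|\theta^\top\dot\gamma(s)|\Big)ds.\tag{A.1}$$

Hence $d\le C\angle$, and $\pi$ is Lipschitz. For a unit vector $v\perp\gamma$, the set $\{\theta\in E_\gamma:|\theta^\top v|\le u\}$ has measure at most $Cu$. Since $g$ is bounded, it follows that

$$\int_{E_\gamma}g(\theta)|\theta^\top v|\ge c_0\,m(\rho)^2,\qquad\gamma\in U_\rho,\tag{A.2}$$

for a constant $c_0>0$.

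For small $s$, the strip $H(\xi,s)=\{\theta:|\theta^\top\xi|\le\sin s\}$ contains $\operatorname{Sep}(\xi,\gamma)$ for all $\gamma\in B(\xi,s)$. Conversely, every $\theta$ in the strip separates the endpoints of one of $q$ orthogonal arcs centered at $\xi$, each of half-length $C_0s$, where $C_0=2\sqrt p$. Thus (A.1) gives

$$\int_{H(\xi,s)}\chi\,d\sigma\le Cs\sup_{\gamma\in B(\xi,C_0s)}\int_{E_\gamma}\chi.\tag{A.3}$$

The covering numbers of $(S,d)$ are polynomial. Dudley's entropy bound, Gaussian concentration and Lévy's inequality therefore give, for $0<u\le1$ and $z\ge C\sqrt{\log(2/u)}$,

$$P\Big\{\sup_{t\le h}\ \sup_{d(\gamma,\xi)\le u}|W_t(\gamma)-W_t(\xi)|>z\sqrt{hu}\Big\}\le2e^{-cz^2}.\tag{A.4}$$

As $W_t$ is odd, the case $u=1$ also bounds $\|W_t\|$.

Call $\gamma$ a *$u$-maximizer* of a function $Y$ if $Y(\gamma)\ge\sup Y-u$. Call $(t,b)$ *admissible* if $t\in[1,2]$ and $|b|\le C_1(\|W_t\|+1)$. Let $\mathcal G(\rho)$ be the event that, for every admissible $(t,b)$:

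- $|b|\le1/\rho$;
- all $2\rho$-maximizers of $W_t-\mu^\top b$ lie in $U_\rho$;
- any two of them, $\gamma$ and $\xi$, satisfy $\angle(\gamma,-\xi)\ge\rho$.

Conditions (G) and (M1)–(M3) are in force in Lemmas A.1–A.4.

**Lemma A.1.** *$P\{\mathcal G(\rho)^c\}\to0$ as $\rho\to0$. Under* (M+), *this probability is at most $C\rho^c$.*

**Proof.** Put $L=\log(1/\rho)$ and $L_1=\min\{L,\kappa(\rho^{1/4})^{-1/2}\}$. Then $L_1\to\infty$, and under (M+) we have $L_1=L$ for small $\rho$. By (A.4) and (M2), outside an event of probability $Ce^{-cL_1^2}$, every admissible pair has $|b|\le L_1$ and $Y=W_t-\mu^\top b$ satisfies

$$|Y(\gamma)-Y(\xi)|\le CL\sqrt\rho\quad\text{whenever }\min\{d(\gamma,\xi),\angle(\gamma,\xi)\}\le\rho.\tag{A.5}$$

Suppose that two $2\rho$-maximizers have $\angle(\gamma,-\xi)<\rho$. Since $Y$ is odd,

$$2\|Y\|-4\rho\le Y(\gamma)-Y(-\xi)\le CL\sqrt\rho.$$

The functions $\phi_\gamma$ span an infinite-dimensional subspace of $L^2(g\,d\sigma)$, because their increments along a half great circle have disjoint supports. Fix $p+3$ points with linearly independent $\phi_\gamma$. Evaluate $Y$ at these points, and apply a linear map onto $\mathbb R^3$ that annihilates the contribution of $\mu^\top b$ for all $b$. We obtain a nonsingular three-dimensional Brownian motion that comes within $CL\sqrt\rho$ of the origin after time $1$. This has probability $O(L\sqrt\rho)$.

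Next suppose that a $2\rho$-maximizer has $\pi(\gamma)<\rho$. Then we are in the regression case, and $d(\gamma,\alpha)<\rho$ for one of the two points $\alpha=\pm(1,0,\dots,0)$. By (A.5), $\alpha$ is a $CL\sqrt\rho$-maximizer.

On a fixed half great circle starting at $\alpha$, choose points $\xi_j$ with $d(\alpha,\xi_j)=u_j=4^{-j}\rho^{1/4}$ for $0\le j\le J$. Here $J\asymp L$ is the last index with $u_J\ge\rho^{1/2}$. The Brownian motions

$$Q_j(t)=\{W_t(\xi_j)-W_t(\alpha)\}/(2\sqrt{u_j})$$

have covariances $t2^{-|j-k|}$ at time $t$. At the time in question, for small $\rho$ and all $j$,

$$Q_j(t)\le L_1\kappa(\rho^{1/4})+CL\rho^{1/4}\le1.$$

Divide $[1,2]$ into $J^2$ equal intervals. Outside an event of probability $CJ^3e^{-J^2/2}$, no $Q_j$ moves by more than $1$ from its value at the left endpoint of any interval. Hence $\sum_j(Q_j(t)-2)^+=0$ at one of these endpoints. For fixed $t\in[1,2]$, this sum has mean at least $cJ$ and is a $C\sqrt J$-Lipschitz function of a standard normal vector. It therefore vanishes with probability at most $e^{-cJ}$. A union bound gives $CJ^2e^{-cJ}\le C\rho^c$. $\square$

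We now fix the scales. For small $r$, let

$$\varepsilon=\frac1{64p^2},\qquad\ell=\log\frac1r,\qquad R=r^\varepsilon,\qquad s_j=2^{-j}R.$$

Let $N$ be the last index with $s_N\ge r^{1-\varepsilon}$, so that $N+1\le2\ell$. Choose $\rho=\rho(r)\to0$ so slowly that, with $\lambda=c_0m(\rho/4)^2$,

$$\eta:=\omega(\rho/4,R)^{1/2}+\{\kappa(\sqrt R)+R^{1/4}\}/\rho=o(\lambda).\tag{A.6}$$

This is possible by (G) and (M2). Under (G+) and (M+), we take $\rho$ to be a small power of $r$. Since $\lambda$ is bounded, (A.6) implies $R^{1/4}=o(\rho)$ and $R^{1/4}=o(\lambda)$.

For a function $Y$ on $S$, define

$$\mathcal E_j(Y,\xi)=s_j^{-1/2}\sup_{\gamma\in B(\xi,s_j)}\{Y(\gamma)-Y(\xi)\},\qquad\mathcal E(Y,\xi)=\Big(\sum_{j=0}^N\mathcal E_j(Y,\xi)^2\Big)^{1/2}.$$

The functional $\mathcal E(\cdot,\xi)$ is sublinear, and it is small when $\xi$ is nearly a local maximum. Following Chentsov (1957), we represent $W(\gamma)=\mathcal N(\sqrt g\,\phi_\gamma)$, where $\mathcal N$ is Gaussian white noise on $(S,\sigma)$.

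**Lemma A.2.** *Let $V(\gamma)=\mathcal N(\chi\phi_\gamma)$, where $\chi$ is bounded and $\int_{E_\gamma}\chi^2\le\eta_0^2$ for all $\gamma\in B(\xi,C_0R)$. Then*

$$P\{\mathcal E(V,\xi)>C\eta_0\sqrt\ell\}\le r^{p^2}.$$

**Proof.** By (A.1), the increments of $V$ on $B(\xi,R)$ have variance at most $4\eta_0^2$ times the distance. Dudley's bound gives $E\mathcal E_j(V,\xi)^2\le C\eta_0^2$, and so $E\mathcal E(V,\xi)\le C\eta_0\sqrt\ell$.

Let $\psi$ have norm one in $L^2(\sigma)$, and put $h(\gamma)=\int\psi\chi\phi_\gamma\,d\sigma$. For $i\ge0$, let $\psi_i$ be the $L^2$ norm of $\psi$ on $H(\xi,s_i)\setminus H(\xi,s_{i+1})$. By (A.3) and the Cauchy–Schwarz inequality,

$$\mathcal E_j(h,\xi)\le2s_j^{-1/2}\int_{H(\xi,s_j)}|\psi\chi|\,d\sigma\le C\eta_0\sum_{i\ge j}2^{(j-i)/2}\psi_i.$$

Young's inequality gives $\mathcal E(h,\xi)\le C\eta_0$. Thus $\mathcal E(V,\xi)$ is a $C\eta_0$-Lipschitz function of the white noise, and Gaussian concentration completes the proof. $\square$

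The next lemma is the key estimate. It says that $k$ given points are all approximate local maxima with probability not much larger than $r^{kq}$, the volume of a cell of side $r$ in $S^k$. Two devices in its proof come from the study of Gaussian persistence probabilities: using the location of the maximum, as in Molchan (1999), and removing a barrier by a Cameron–Martin shift, as in Aurzada and Dereich (2013).

**Lemma A.3.** *There is $\delta>0$ with the following property for all small $r$. If $1\le k\le p$ and $\xi_1,\dots,\xi_k\in U_{\rho/2}$ satisfy $\angle(\xi_i,\pm\xi_j)\ge\rho/2$ for $i\ne j$, then*

$$P\{\mathcal E(W,\xi_i)\le\delta\lambda\sqrt\ell\text{ for all }i\}\le Cr^{kq(1-4\varepsilon)}.$$

**Proof.** Fix $\xi\in U_{\rho/2}$. Since $R=o(\rho)$, we have $B(\xi,C_0R)\subset U_{\rho/4}$, and $C_0>2$.

*Step 1: exact maxima.* Let $\mathcal M(\zeta)$ be the set of functions $Y$ such that $Y(\gamma)<Y(\zeta)$ whenever $s_N\le\angle(\gamma,\zeta)\le R$. Choose at least $c(R/s_N)^q$ points in $B(\xi,R/2)$ at mutual distances at least $s_N$. The corresponding sets $\mathcal M(\zeta)$ are disjoint. Hence one of these points, $\zeta$, satisfies

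$$P\{W\in\mathcal M(\zeta)\}\le Cr^{q(1-2\varepsilon)}.$$

*Step 2: approximate maxima.* On the event $\mathcal E(W,\zeta)\le3\delta\lambda\sqrt\ell$, the nonnegative integers

$$n_j=\lfloor\mathcal E_j(W,\zeta)/(\lambda\sqrt\delta)\rfloor$$

satisfy $\sum n_j\le\sum n_j^2\le9\delta\ell$. The number of such vectors $(n_j)$ is at most $\binom{N+1+\lfloor9\delta\ell\rfloor}{N+1}$, which is at most $r^{-\varepsilon/2}$ if $\delta$ is small. For each vector, put

$$\psi=\sqrt\delta\,\phi_\zeta\sum_{j=0}^N(n_j+1)s_j^{-1/2}1_{H(\zeta,s_j)},\qquad h(\gamma)=\int\psi\phi_\gamma g\,d\sigma.$$

If $s_{j+1}\le\angle(\gamma,\zeta)\le s_j$, then (A.1) and (A.2) give

$$h(\zeta)-h(\gamma)=2\int_{\operatorname{Sep}(\zeta,\gamma)}|\psi|g\,d\sigma\ge\lambda\sqrt\delta\,(n_j+1)\sqrt{s_j}.$$

When $W$ produces the vector $(n_j)$, the right side exceeds $W(\gamma)-W(\zeta)$. Therefore $W+h\in\mathcal M(\zeta)$.

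By (A.3), the squared Cameron–Martin norm of $h$ is at most

$$\int\psi^2g\,d\sigma\le C\delta\sum_{i,j}2^{-|i-j|/2}(n_i+1)(n_j+1)\le C\delta\ell.$$

The Cameron–Martin formula and Hölder's inequality now give

$$P\{W+h\in\mathcal M(\zeta)\}\le P\{W\in\mathcal M(\zeta)\}^{1-\varepsilon}e^{C\delta\ell/\varepsilon}.$$

Fix $\delta$ so small that the last factor is also at most $r^{-\varepsilon/2}$. Summing over the vectors, we obtain

$$P\{\mathcal E(W,\zeta)\le3\delta\lambda\sqrt\ell\}\le Cr^{q(1-4\varepsilon)}.$$

*Step 3: rotation.* Choose a rotation with $O\xi=\zeta$ and $|O-I|\le R$. The process $W(O\gamma)$ has the law of $\mathcal N(\sqrt{g\circ O}\,\phi_\gamma)$. Apply Lemma A.2 to $\chi=\sqrt{g\circ O}-\sqrt g$, for which $\chi^2\le|g\circ O-g|$. Since $\eta=o(\lambda)$,

$$P\{\mathcal E(W,\xi)\le2\delta\lambda\sqrt\ell\}\le P\{\mathcal E(W,\zeta)\le3\delta\lambda\sqrt\ell\}+r^{p^2}\le Cr^{q(1-4\varepsilon)}.\tag{A.7}$$

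*Step 4: decoupling.* Let $I_i=\bigcup_{j<i}H(\xi_j,R)$. Construct $W^{(i)}$ in the same way as $W$, but replace the noise on $I_i$ by a fresh independent copy for each $i$. Every $W^{(i)}$ has the law of $W$. Its increments on $B(\xi_i,R)$ use only the noise on $H(\xi_i,R)$, and the sets $H(\xi_i,R)\setminus I_i$ are disjoint. Hence the variables $\mathcal E(W^{(i)},\xi_i)$ are independent.

The difference $W^{(i)}-W$ has the law considered in Lemma A.2, with $\chi^2=2g1_{I_i}$. For $\gamma\in B(\xi_i,C_0R)$ and $j<i$, the projection of $\xi_j$ onto $\gamma^\perp$ has length at least $c\rho$. Therefore

$$\int_{E_\gamma}\chi^2\le CR/\rho\le C\eta^2.$$

Outside an event of probability $pr^{p^2}$, the event in the lemma thus implies $\mathcal E(W^{(i)},\xi_i)\le2\delta\lambda\sqrt\ell$ for all $i$. Independence and (A.7) finish the proof. $\square$

Let $\mathcal D(r)$ be the following event. For some admissible $(t,b)$ and some $1\le k\le p$, there are $2r$-maximizers $\gamma_1,\dots,\gamma_k$ of $W_t-\mu^\top b$, at mutual distances at least $\rho(r)$, such that a convex combination of the $\mu(\gamma_i)$ has norm at most $r$.

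**Lemma A.4.** *For small $r$, $P\{\mathcal D(r)\cap\mathcal G(\rho(r))\}\le Cr^{1/8}$.*

**Proof.** On this event, $|b|\le1/\rho$, $\gamma_i\in U_\rho$, and $\angle(\gamma_i,\pm\gamma_j)\ge\rho$ for $i\ne j$. Put $Y=W_t-\mu^\top b$. Take a grid of mesh $R$ in $[1,2]$, and let $t_0$ be the last grid point not exceeding $t$.

Apply (A.4) with $z=\ell$, both on $[0,2]$ at scale $r$ and on each grid interval at each scale $s_j$. Outside an event of probability $O(r)$, we obtain, for all $\xi\in S$,

$$\mathcal E(W_{t_0}-W_t,\xi)\le C\sqrt R\,\ell^{3/2},$$

and, for all $\xi\in B(\gamma_i,r)$,

$$\sup Y-Y(\xi)\le C(\ell+1/\rho)\sqrt r.$$

The second bound gives $\mathcal E(Y,\xi)\le C(\ell+1/\rho)\sqrt R$, because $r/s_N\le R$. Also $\mathcal E(\mu^\top b,\xi)\le C\eta\sqrt\ell$ by (M2). By (A.6), each of these three bounds on $\mathcal E$ is $o(\lambda\sqrt\ell)$. Sublinearity yields

$$\mathcal E(W_{t_0},\xi_i)\le\delta\lambda\sqrt\ell,\qquad i=1,\dots,k,\tag{A.8}$$

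for every $(\xi_1,\dots,\xi_k)\in\prod_iB(\gamma_i,r)$.

Relabel so that $\gamma_1$ has weight at least $1/p$ in the convex combination. Moving each $\gamma_i$ to $\xi_i$ changes the combination by at most $C\sqrt r$. Hence $\prod_iB(\gamma_i,r)$ lies in the nonrandom set $\Xi_k$ of tuples that satisfy the hypotheses of Lemma A.3 and

$$\operatorname{dist}\big(\mu(\xi_1),\operatorname{span}\{\mu(\xi_2),\dots,\mu(\xi_k)\}\big)\le C\sqrt r.$$

Since $k\le p$, the span lies in a hyperplane. By (M3) and Fubini's theorem,

$$\sigma^k(\Xi_k)\le Cr^{1/4}/\lambda\le Cr^{1/4-\varepsilon}.$$

For fixed $t_0\ge1$, the process $W_{t_0}$ has the law of $\sqrt{t_0}\,W$. By Lemma A.3, the subset of $\Xi_k$ on which (A.8) holds has expected measure at most $Cr^{1/4-\varepsilon+kq(1-4\varepsilon)}$. On our event its measure is at least $cr^{kq}$. Apply Markov's inequality, and sum over $k$ and the $O(r^{-\varepsilon})$ grid points. The total is at most

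$$Cr^{1/4-2\varepsilon-4p^2\varepsilon}\le Cr^{1/8}.\qquad\square$$

**Proof of Theorem 2.1.** Suppose that $\|F-W_t\|\le r\le1$ and that $F$ is not $r$-stable. Then $(t,b)$ is admissible for $b=T(F)$. Since $\|F^*-W_t\|\le r$, every point of $A(F)$ is a $2r$-maximizer of $W_t-\mu^\top b$.

The compact set $\operatorname{conv}\mu(A(F))$ contains the origin but not the ball of radius $r$. It therefore has a boundary point of norm at most $r$. By Carathéodory's theorem in a supporting hyperplane, this point is a convex combination of at most $p$ vectors $\mu(\gamma_i)$ with $\gamma_i\in A(F)$.

Set $r_0=r$ and $r_{i+1}=\rho(r_i)^{1/3}\ge r_i$. At stage $i$, if two of the points are closer than $\rho(r_i)$, delete one and give its weight to the other. The new combination has norm at most $r_i+C\sqrt{\rho(r_i)}\le r_{i+1}$. There can be at most $p-1$ deletions, so $\mathcal D(r_i)$ occurs for some $i<p$. By Lemma A.4, the probability in the theorem is at most

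$$\sum_{i=0}^{p-1}\big[Cr_i^{1/8}+P\{\mathcal G(\rho(r_i))^c\}\big].$$

By Lemma A.1 this tends to zero. Under (G+) and (M+), every $r_i$ and $\rho(r_i)$ is a positive power of $r$, and the sum is at most $Cr^c$. $\square$

**Proof of Lemma 2.1.** By Theorem 2.1 and Lemma A.1, almost surely the origin is interior to $\operatorname{conv}\mu(A(W))$, and $A(W)$ lies in $\{\pi>0\}$ and contains no antipodal pair.

We first show that pairwise nonparallel points $\xi_1,\dots,\xi_k$ of $\{\pi>0\}$ have linearly independent $\phi_{\xi_j}$. Suppose that $a\phi_{\xi_1}+\chi=0$ in $L^2(g\,d\sigma)$, where $\chi$ is a linear combination of the others. The function $\chi$ is locally constant near almost every point of $E_{\xi_1}$. Apply (A.1) to $|a\phi_{\xi_1}+\chi|g$ on short arcs leaving $\xi_1$ in the directions $\pm v$. Divide by the length, and let it tend to zero. By (G),

$$\int_{E_{\xi_1}}|\chi(\theta)\pm a\operatorname{sgn}(\theta^\top v)|\,|\theta^\top v|\,g(\theta)=0$$

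for both signs. Adding the two equations and using (A.2) gives $a=0$.

The next step adapts the usual argument for uniqueness of a Gaussian maximizer; compare Kim and Pollard (1990). Call a finitely supported probability measure $\nu$ on $A(W)$ *balanced* if $\int\mu\,d\nu=0$. For $\psi\in L^2(g\,d\sigma)$, put $h(\gamma)=\int\psi\phi_\gamma g\,d\sigma$. The function $s\mapsto\min_b\Phi_{W+sh}(b)$ is convex, hence differentiable almost everywhere. By Fubini's theorem and the Cameron–Martin theorem, it is almost surely differentiable at $0$. For every balanced $\nu$,

$$\min_b\Phi_{W+sh}(b)\ge\min_b\Phi_W(b)+s\int h\,d\nu,$$

so $\int h\,d\nu$ equals that derivative. Let $\psi$ run through a countable dense set. We conclude that $\int\phi_\gamma\,\nu(d\gamma)$ is the same element of $L^2(g\,d\sigma)$ for all balanced $\nu$. By linear independence, there is only one balanced measure.

Since the origin is interior to $\operatorname{conv}\mu(A(W))$, every point of $A(W)$ is charged by some balanced measure. Thus $A(W)$ is the support of the unique one. By Carathéodory's theorem it has at most $p+1$ points. A convex hull with nonempty interior requires at least $p+1$ affinely independent points, and the lemma follows. $\square$

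**Proof of Lemma 3.1.** Write $\theta=w/|w|$. As $g$ is bounded, $P(|\theta^\top v|\le u)\le Cu$ for $v\in S$. Thus

$$\gamma^\top\mu(\gamma)=2Ef(x)|w^\top\gamma|\ge cE|\theta^\top\gamma|\ge c,$$

which is (M1). Since $f$ is bounded, the Cauchy–Schwarz inequality gives (M2) with $\kappa(u)=C\sup_{P(A)\le u}(E|w|^21_A)^{1/2}$. Under (C4), Hölder's inequality gives (M+).

For (M3), let $\gamma$ precede $\xi$ on a half great circle from $-v$ to $v$. Then $\phi_\xi-\phi_\gamma=2\phi_v1_{\operatorname{Sep}(\gamma,\xi)}$ almost everywhere, and so

$$v^\top\{\mu(\xi)-\mu(\gamma)\}\ge cE\{|\theta^\top v|1_{\operatorname{Sep}(\gamma,\xi)}(\theta)\}\ge c\,d(\gamma,\xi)^2.$$

If $|v^\top\mu|\le u$ at both points, it follows that $d(\gamma,\xi)\le C\sqrt u$. By (A.1) and (A.2), the part of the arc between them that lies in $U_\rho$ has length at most $C\sqrt u/m(\rho)^2$. Integrating over all such half circles proves (M3).

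Finally,

$$E\{\operatorname{sgn}(e-u)\mid x\}=1-P(e\le u\mid x)-P(e<u\mid x).$$

This is bounded by $C|u|$, is nonincreasing in $u$, and has derivative $-2f(x)$ at zero. Dominated convergence gives the first bound in (3.1), and (C3) gives its refinement. The function $-\bar Z(\beta,\beta/|\beta|)$ is nondecreasing along rays, and it is at least $c|\beta|$ near zero by (M1). This gives the second bound. The third follows from $P(|e|\le|w||\beta|)\le C|\beta|$. $\square$

**Proof of Theorem 3.1.** For a Donsker class, the sequential empirical process converges weakly to the associated Brownian motion [van der Vaart and Wellner (1996), Theorem 2.12.1]. It is therefore asymptotically equicontinuous. Together with (3.1), this gives

$$V_n(t):=n^{-1/2}\lfloor nt\rfloor Z_{\lfloor nt\rfloor}\Rightarrow W_t\ \text{ in }\ell^\infty([0,1]\times S),\qquad\max_{k\le n}kD_k=O_p(\sqrt n).$$

For fixed $t_0>0$ and $M<\infty$, it also gives

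$$\max_{\lfloor t_0n\rfloor\le k\le n}\Omega_k(M/\sqrt n)=o_p(n^{-1/2}).$$

Let $\mathcal O_r$ be the interior of the set of paths that are $r$-stable at every $t\in[t_0,1]$. By Theorem 2.1 and scaling, $P\{(W_t)\in\mathcal O_r\}\to1$ as $r\to0$. The portmanteau theorem transfers this to $V_n$. Hence (3.2) and (3.3) give

$$\sup_{t_0\le t\le1}\big|n^{-1/2}\lfloor nt\rfloor\hat\beta_{\lfloor nt\rfloor}-T(V_n(t))\big|=o_p(1).$$

By (2.1), the map that applies $T$ at every time is continuous at each path in $\mathcal O_r$. The continuous mapping theorem proves convergence on $[t_0,1]$.

Almost surely, (3.2) holds for all but finitely many sample sizes. Hence

$$n^{-1/2}\max_{k\le t_0n}k|\hat\beta_k|\le Cn^{-1/2}\max_{k\le t_0n}kD_k+o_p(1)=\sqrt{t_0}\,O_p(1)+o_p(1).$$

Also $|T(W_t)|\le C_1\|W_t\|$. Letting $t_0\to0$ proves the first assertion.

By scaling, the convergence holds on every interval $[0,M]$. The sequence $D_k$ is a reversed submartingale, so for each $u>0$,

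$$P\Big\{\sqrt n\sup_{k\ge Mn}D_k>u\Big\}\le C/(u\sqrt M).$$

With (3.2), this shows that the left side of (3.4) converges in law to $\sup_{t\ge1}|T(W_t/t)|$. Time inversion of $W_t$ gives the stated form. $\square$

**Proof of Theorem 3.2.** We use Theorem 1 of Berthet and Mason (2006). For a uniformly bounded, pointwise measurable class with polynomial uniform covering numbers, it couples the centered partial sums with sums of independent Brownian bridges. The uniform error is $O(n^{1/2-\tau_0})$ almost surely, for some $\tau_0>0$.

Apply this to the open affine halfspaces of $\mathbb R^p$ and the vectors $\operatorname{sgn}(e_i)w_i$, or $w_i$ in the location model. Each summand of $Z_n$ is a difference of two indicators of such halfspaces, and it has mean zero. After enlarging the probability space, we obtain

$$\|nZ_n-W_n\|=O(n^{1/2-\tau_0})\quad\text{a.s.}\tag{A.9}$$

Apply Theorem 2.1 to the processes $2^{-j/2}W_{2^jt}$, $t\in[1,2]$, with $r_j=j^{-2/c}$. The resulting probabilities are summable. By (A.9), for large $j$ and $2^j\le n<2^{j+1}$,

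$$\|2^{-j/2}nZ_n-2^{-j/2}W_n\|\le r_j.$$

The Borel–Cantelli lemma shows that, for some constant $K_0$, almost surely both $Z_n$ and $W_n$ are $(\log n)^{-K_0}$-stable for all large $n$.

We next use Theorem II.37 of Pollard (1984). It concerns uniformly bounded permissible classes, depending on $n$, with a common polynomial bound on their covering numbers and with second moments at most $v_n$. If $\alpha_n$ is nonincreasing and $nv_n\alpha_n^2/\log n\to\infty$, the uniform deviation of sample means from expectations is $o(v_n\alpha_n)$ almost surely.

With $v_n=1$, this gives $D_n=o(\delta_n)$, where $\delta_n=n^{-1/2}\log n$. Now apply it to the differences in (3.1) with $|\beta|\le\delta_n$, taking $v_n=C\delta_n$ and $\alpha_n=n^{-1/4}\log n$. The bias is $O(\delta_n^2)$, and so

$$\Omega_n(\delta_n)=o(n^{-3/4}\log^2n)\quad\text{a.s.}$$

Thus (3.2) and (3.3) prove (3.5). Finally, (2.1) and (A.9) give

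$$|T(nZ_n)-T(W_n)|=O\big(n^{1/2-\tau_0}(\log n)^{K_0}\big),$$

and (3.6) follows for any $\tau<\min(\tau_0,1/4)$. $\square$

**Proof of Theorem 3.3.** Put $F_n=\sqrt nZ_n$, and define $\Lambda_n$ by

$$\sqrt nZ_n(b/\sqrt n,\gamma)=F_n(\gamma)-\mu(\gamma)^\top b+n^{-1/4}\Lambda_n(b,\gamma).$$

Fix $M<\infty$ and restrict to $|b|\le M$. By (C3), $\Lambda_n$ differs by $O(n^{-1/4})$ from the empirical process indexed by the functions

$$n^{1/4}\{\operatorname{sgn}(e-w^\top b/\sqrt n)-\operatorname{sgn}e\}\phi_\gamma(w).$$

Their envelope $2n^{1/4}1\{|e|\le M|w|/\sqrt n\}$ has bounded second moment and is uniformly $o(\sqrt n)$. Their uniform covering numbers relative to this envelope are polynomial, uniformly in $n$. The squared $L^2$ distance between the functions indexed by $(b,\gamma)$ and $(b_1,\xi)$ is at most

$$C\{|b-b_1|+d(\gamma,\xi)^{1/2}+n^{-1/2}\}.$$

Their covariances converge to

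$$4E\big[f(x)\min(|w^\top b|,|w^\top b_1|)\,1\{(w^\top b)(w^\top b_1)>0\}\,\phi_\gamma(w)\phi_\xi(w)\big].$$

These are the hypotheses of the central limit theorem for changing classes [van der Vaart and Wellner (1996), Theorem 2.11.22]. Hence $\Lambda_n$ converges weakly to a continuous centered Gaussian process $\Lambda$ with this covariance. The covariances between $F_n$ and $\Lambda_n$ are $O(n^{-1/4})$. Therefore $(F_n,\Lambda_n)\Rightarrow(W,\Lambda)$, with $W$ and $\Lambda$ independent.

Pass to almost surely convergent versions, and work on the event $|T(W)|<M$. By Theorem 2.1, there is a random $r>0$ such that $F_n$ is $r$-stable for all large $n$, and $b_n=T(F_n)\to T(W)$. Let $\hat b_n$ be any sequence that minimizes

$$\Psi_n(b)=\sup_\gamma\{F_n(\gamma)-\mu(\gamma)^\top b+n^{-1/4}\Lambda_n(b,\gamma)\}$$

over $|b|\le M$, up to $O(n^{-1/2})$. By (2.1), $n^{1/4}(\hat b_n-b_n)$ is bounded. Put $G_j=\Lambda(T(W),\gamma_j)$. We claim that, uniformly for bounded $u\in\mathbb R^p$,

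$$n^{1/4}\{\Psi_n(b_n+n^{-1/4}u)-\Phi_{F_n}(b_n)\}\to\max_{0\le j\le p}\{G_j-\mu(\gamma_j)^\top u\}.\tag{A.10}$$

For the upper bound, note that directions nearly attaining the supremum in $\Psi_n$ must approach $A(W)$, and that $F_n-\mu^\top b_n\le\Phi_{F_n}(b_n)$ everywhere.

For the lower bound, note that $A(F_n)$ lies in a shrinking neighborhood of $A(W)$ and that $0\in\operatorname{conv}\mu(A(F_n))$. By Lemma 2.1, the origin is not in the convex hull of any $p$ of the vectors $\mu(\gamma_j)$. Hence the distance from each $\gamma_j$ to $A(F_n)$ tends to zero. We can therefore choose $\gamma_{j,n}\to\gamma_j$ with

$$F_n(\gamma_{j,n})-\mu(\gamma_{j,n})^\top b_n\ge\Phi_{F_n}(b_n)-1/n.$$

Evaluation at these points proves (A.10).

Write $0=\sum_ja_j\mu(\gamma_j)$, with $a_j>0$ and $\sum_j a_j=1$. The right side of (A.10) is at least $\sum_ja_jG_j$, with equality only when all its $p+1$ terms are equal. Its unique minimizer is thus the solution $\Delta$ of (3.7), and $n^{1/4}(\hat b_n-b_n)\to\Delta$. Since this holds for every choice of $\hat b_n$, it also holds for convex combinations of such choices. By (3.2), $\sqrt n\,\mathcal B_n$ lies in the ball of radius $M$ with probability arbitrarily close to one when $M$ is large. This proves the joint convergence.

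It remains to prove nonsingularity. Each function $\mu^\top b$ lies in the Cameron–Martin space of $W$, because $f(x)w^\top b$ is square integrable. Moreover, $T(W+\mu^\top b)=T(W)+b$ almost surely. If the law of $T(W)$ had an atom at $0$, it would therefore have an atom at every $b$, which is impossible. Hence $T(W)\ne0$ almost surely.

The weight $f(x)|w^\top T(W)|$ is then positive for almost every $x$. By the linear independence in Lemma 2.1, $\Gamma$ is nonsingular. Since (3.7) is an invertible linear system, the conditional covariance of $\Delta$ is nonsingular as well. $\square$

## References

Aurzada, F. and Dereich, S. (2013). Universality of the asymptotics of the one-sided exit problem for integrated processes. *Ann. Inst. H. Poincaré Probab. Statist.* **49** 236–251.

Bahadur, R. R. (1966). A note on quantiles in large samples. *Ann. Math. Statist.* **37** 577–580.

Bai, Z.-D. and He, X. (1999). Asymptotic distributions of the maximal depth estimators for regression and multivariate location. *Ann. Statist.* **27** 1616–1637.

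Berthet, P. and Mason, D. M. (2006). Revisiting two strong approximation results of Dudley and Philipp. In *High Dimensional Probability. IMS Lecture Notes Monogr. Ser.* **51** 155–172.

Chentsov, N. N. (1957). Lévy Brownian motion for several parameters and generalized white noise. *Theory Probab. Appl.* **2** 265–266.

He, X. and Portnoy, S. (1998). Asymptotics of the deepest line. In *Applied Statistical Science III* 71–81. Nova Science, New York.

Hjort, N. L. and Fenstad, G. (1992). On the last time and the number of times an estimator is more than $\varepsilon$ from its target value. *Ann. Statist.* **20** 469–489.

Kiefer, J. (1967). On Bahadur's representation of sample quantiles. *Ann. Math. Statist.* **38** 1323–1342.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* **18** 191–219.

Massé, J.-C. (2002). Asymptotics for the Tukey median. *J. Multivariate Anal.* **81** 286–300.

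Minsker, S. and Shen, Y. (2024). Improved performance guarantees for Tukey's median. arXiv:2410.00219.

Molchan, G. M. (1999). Maximum of a fractional Brownian motion: probabilities of small values. *Comm. Math. Phys.* **205** 97–111.

Newman, D. J. and Shapiro, H. S. (1963). Some theorems on Čebyšev approximation. *Duke Math. J.* **30** 673–681.

Nolan, D. (1999). On min-max majority and deepest points. *Statist. Probab. Lett.* **43** 325–334.

Pollard, D. (1984). *Convergence of Stochastic Processes.* Springer, New York.

Rousseeuw, P. J. and Hubert, M. (1999). Regression depth. *J. Amer. Statist. Assoc.* **94** 388–402.

Tukey, J. W. (1975). Mathematics and the picturing of data. In *Proceedings of the International Congress of Mathematicians, Vancouver* **2** 523–531.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

Zuo, Y. (2020). Large sample properties of the regression depth induced median. arXiv:1809.09896.
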